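# Minimax Regret under a Quantile Margin Is Bounded, Linear, or Logarithmic

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile objectives make reinforcement learning sensitive to risk. Alipour-Vaezi et al. (2025) study them under a *uniform quantile margin*, which requires every atom of the return to have mass at least $\kappa$. They state a regret bound proportional to $(2/\kappa)^{H+1}\sqrt T$ for their algorithm UCB–QRL and ask which dependencies are unavoidable. We determine the minimax regret for the $\tau$-quantile under this assumption. With $S$ states, $A$ actions, horizon $H$, margin $\kappa\le 1/2$, and a large number $T$ of episodes, it is

$$
\frac{S(A-1)H^2}{2\kappa}\ \text{ if }\tau\le\kappa,\qquad
HT\ \text{ if }\kappa<\tau\le1-\kappa,\qquad
\frac{S(A-1)H^2\log T}{2\log\frac1{1-\kappa}}\ \text{ if }\tau>1-\kappa,
$$

up to a factor that tends to $1$ as $S$ and $H/\log S$ grow. The rate is never $\sqrt T$, and the dependence on $H$ is never exponential. In the middle range, which contains the median whenever $\kappa<1/2$, the stated bound is false: UCB–QRL has linear regret on a fixed three-state problem. In the two outer ranges, simple polynomial-time algorithms attain the optimal constants.

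## 1 Introduction

Reinforcement learning (RL) usually judges a policy by its expected return. For finite-horizon Markov decision processes (MDPs), the cost of learning under that criterion is well understood. Optimistic algorithms have regret of order $\sqrt T$ after $T$ episodes, and no algorithm does better (Azar et al., 2017; Domingues et al., 2021).

When reliability matters, a natural alternative is the $\tau$-quantile of the return, $Q_\tau(X)=\inf\{x:\mathbb P(X\le x)\ge\tau\}$. Alipour-Vaezi et al. (2025) bring optimism to this objective through UCB–QRL. They assume that return distributions jump by at least $\kappa$ at every quantile. Their Theorem 1 asserts the high-probability regret bound

$$
\mathcal O\Big((2/\kappa)^{H+1}H\sqrt{SATH\log(2SATH/\delta)}\Big).\tag{1}
$$

They leave open whether the exponential factor is needed, and they ask for minimax lower bounds under the margin. They also conjecture that UCB–QRL can have linear regret if its planner ignores the margin.

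The answers depend on where $\tau$ lies relative to $\kappa$. A large jump does not keep $\tau$ away from the edge of that jump. For $\kappa<\tau\le1-\kappa$, an arbitrarily small change in the model can therefore move the quantile by almost $H$. Outside this range the quantile is the smallest or the largest possible return, and learning becomes a search for an extreme trajectory.

The difficulty in that search is that the margin controls return values only. Individual states and transitions may be arbitrarily rare. We handle low quantiles with a potential function that pays for every realized shortfall. We handle high quantiles with a coupling, which shows that replaying part of an optimal trajectory makes progress with probability at least $\kappa$, however unlikely the replayed part is.

**Contributions.**

1. **Minimax regret at every quantile level.** We prove that the minimax regret is bounded, linear, or logarithmic in $T$. We locate both phase boundaries exactly and identify the leading constant in each phase (Theorem 1).

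2. **Optimal algorithms.** We give polynomial-time algorithms that match the lower bounds in both learnable phases. Neither estimates a transition probability.

3. **Consequences for UCB–QRL.** We show that (1) fails throughout the middle range. Outside it, UCB–QRL has polylogarithmic regret with polynomial dependence on $H$. We also prove the conjecture about ignoring the margin (Theorem 2).

## 2 Related Work

### 2.1 Risk-Sensitive MDPs

Li et al. (2022) develop dynamic programming for quantiles under a known kernel. With an unknown kernel, $\sqrt T$ regret bounds are available for CVaR and other weighted averages of quantiles (Bastani et al., 2022; Wang et al., 2023).

For a single quantile, the closest result is that of Alipour-Vaezi, Zhong and Khodadadian (2026). They replace the margin by the length $\rho_\tau$ of the plateau of the quantile function to the left of $\tau$, and prove a lower bound $\Omega(H\sqrt{AT}/\rho_\tau)$. That bound exploits the instability of a quantile near the edge of a jump, which is also familiar from quantile bandits (Szörényi et al., 2015). Our linear lower bound uses the same mechanism.

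The worst-path criterion was studied in RL by Heger (1994). Du et al. (2023) prove regret bounds for it that are independent of $T$, and Deng et al. (2025) treat it with a generative model. These bounds grow with the inverse of the smallest positive transition probability, which the margin does not control.

### 2.2 Optimism and Exploration

Our low-quantile algorithm is Heger's optimistic minimax update, applied backward along each episode. Charging excess cost to changes in value estimates is a standard argument in real-time search (Koenig, 2001). We use a version that charges only $A-1$ actions per state, which gives the sharp constant.

Our high-quantile algorithm stores the best trajectory to each state and explores from it, as Go-Explore does (Ecoffet et al., 2021). We analyze this idea in stochastic environments without resets. Our hard instances are trees in the style of Domingues et al. (2021), and our logarithmic lower bound follows the change-of-measure idea of Lai and Robbins (1985).

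## 3 Preliminaries

An MDP has $S$ states, actions $\{1,\dots,A\}$, stages $h=0,\dots,H-1$, known rewards $r_h(s,a)\in[0,1]$, and an unknown kernel $P^\star_h(\cdot\mid s,a)$. Every episode starts at $\bar s$ and has return $G=\sum_{h<H}r_h(S_h,A_h)$.

Let $\Pi$ be the set of deterministic Markov policies. Write $V^{\pi,P}$ for $Q_\tau(G)$ under policy $\pi$ and kernel $P$, where $\tau\in(0,1)$. Set $V^\pi=V^{\pi,P^\star}$ and $V^\star=\max_{\pi\in\Pi}V^\pi$.

In episode $t$, a learner chooses $\pi^t\in\Pi$ using past trajectories and, possibly, internal randomness. Its regret is

$$
\operatorname{Reg}_\tau(T)=\sum_{t=0}^{T-1}\big(V^\star-V^{\pi^t}\big).
$$

Logarithms without a subscript are natural.

## 4 Finite Horizon Minimax Regret

We work under the assumption of Alipour-Vaezi et al. (2025). They state it for every quantile of a "continuation–mixture" variable. That variable has the law of the remaining return, so their assumption reads as follows.

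**Assumption 1 (Uniform quantile margin).** For every $\pi\in\Pi$ and every $(h,s,a)$, each atom of the law of $\sum_{k>h}r_k(S_k,A_k)$, started from $(S_h,A_h)=(s,a)$, has mass at least $\kappa$.

Define the minimax regret as

$$
\mathfrak R_T=\inf_{\text{learners}}\ \sup_{(r,P^\star)\text{ satisfying Assumption 1}}\mathbb E\operatorname{Reg}_\tau(T),
$$

where the learner may know $r,\tau,\kappa$ and $T$. We use the notation

$$
M=\tfrac12S(A-1)H^2,\qquad \lambda=\log\frac1{1-\kappa},\qquad \eta=\frac3S+\frac{2\log_AS+8}{H}.
$$

For low quantiles, the learner keeps an upper bound on the worst-case return of each action and lowers it when an observation contradicts it.

> **Algorithm 1 (for $\tau\le\kappa$)**
>
> 1. **Initialize:** $U_h(s,a)\gets r_h(s,a)+H-1-h$. Throughout, $U_h(s)$ means $\max_aU_h(s,a)$, and $U_H\equiv0$.
> 2. **In each episode:**
>    - *Roll out* a policy that is greedy for $U$.
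>    - *Update,* for $h=H-1,\dots,0$ in this order,
> $$U_h(S_h,A_h)\gets\min\{U_h(S_h,A_h),\ r_h(S_h,A_h)+U_{h+1}(S_{h+1})\}.$$

For high quantiles we need some notation. A *path of length $h$* is a sequence $\gamma=(s_0,a_0,\dots,a_{h-1},s_h)$ with $s_0=\bar s$ whose transitions have positive probability. Its reward is $w(\gamma)=\sum_{k<h}r_k(s_k,a_k)$. A path has been *observed* if it is an initial segment of a past trajectory.

The policy $\pi[\gamma,a]$ plays $a_k$ at $(k,s_k)$ for $k<h$, plays $a$ at $(h,s_h)$, and plays action $1$ everywhere else. Let $L$ denote the largest return observed so far.

> **Algorithm 2 (for $\tau>1-\kappa$)**
>
> **Sweep$(m)$:**
> 1. *Phase $-1$.* Play action $1$ everywhere for $m$ episodes.
> 2. *Phase $h$, for $h=0,\dots,H-1$.* At the start of the phase, for each state $s$ already seen at stage $h$, fix an observed path $\gamma_s$ to $(h,s)$ of largest reward. For each such $s$ and each $a\ne1$ with
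> $$w(\gamma_s)+r_h(s,a)+H-1-h\ge L,\tag{2}$$
> play $\pi[\gamma_s,a]$ for $m$ episodes.
>
> **Main routine** (stopped after $T$ episodes):
> 1. Run Sweep$(m_0)$ with $m_0=\lceil\lambda^{-1}\log(2H(H+1))\rceil$.
> 2. Run Sweep$(m_1)$ with $m_1=\lceil\lambda^{-1}\log((H+1)(1+\lambda HT/M))\rceil$.
> 3. Commit to a policy that agrees with the best observed trajectory.

Our main result shows that these algorithms are optimal, and that no learner has a sublinear guarantee between their ranges.

**Theorem 1 (Minimax quantile regret).** *Let $0<\kappa\le\frac12$, $A\ge2$, $S\ge6$, $H\ge4\log_AS+16$, and $T\ge1$.*

*(i) If $\tau\le\kappa$, then*

$$
\tfrac1{13}\min\Big\{HT,\frac M\kappa\Big\}\le\mathfrak R_T\le\min\Big\{HT,\frac M\kappa\Big\},
\qquad
\liminf_{T\to\infty}\mathfrak R_T\ge(1-\eta)\frac M\kappa .
$$

*Algorithm 1 attains the upper bound. With probability at least $1-\delta$, its regret is at most $\frac2\kappa\big(M+H\log\frac1\delta\big)$.*

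*(ii) If $\kappa<\tau\le1-\kappa$, then*

$$
\max\{\tfrac12,\,1-\eta\}\,HT\le\mathfrak R_T\le HT .
$$

*(iii) If $\tau>1-\kappa$, then*

$$
\frac M{16\lambda}\log\Big(1+\frac{\lambda HT}M\Big)\le\mathfrak R_T\le\frac M\lambda\Big[\log\Big(1+\frac{\lambda HT}M\Big)+8\log(2H)\Big],
$$

$$
\liminf_{T\to\infty}\frac{\mathfrak R_T}{\log T}\ge(1-\eta)\frac M\lambda .
$$

*Algorithm 2 attains the upper bound.*

If $\kappa>1/2$, every return distribution has a single atom. Part (i) and its proof then apply at every $\tau$, with $\kappa$ replaced by $1$.

The two tails behave differently for a simple reason. One bad outcome proves that a policy has a poor minimum, whereas no number of bad outcomes proves that it has a poor maximum.

We next consider UCB–QRL itself. Let $N^t_h(s,a)$ and $\widehat P^t_h$ be the visit counts and the empirical kernel before episode $t$. The algorithm uses the confidence set

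$$
\mathcal C^t_\delta=\Big\{P:\ \|P_h(\cdot|s,a)-\widehat P^t_h(\cdot|s,a)\|_1\le\sqrt{\ell/\max\{1,N^t_h(s,a)\}}\ \text{ for all }h,s,a\Big\},
$$

where $\ell\ge\max\{4,\,2\log(SATH(2^S-2)/\delta)\}$. In the original notation, $\ell=c^2\log(2SATH/\delta)$. Let $\mathcal C_\kappa$ be the set of kernels satisfying Assumption 1. The policy $\pi^0$ is arbitrary. For $t\ge1$, the pair $(\pi^t,P^t)$ maximizes $V^{\pi,P}$ over $\Pi\times(\mathcal C^t_\delta\cap\mathcal C_\kappa)$.

**Theorem 2 (Regret of UCB–QRL).** *Let $0<\kappa\le\frac12$, $S\ge3$, and $A,H\ge2$. The following hold for every tie-breaking rule.*

*(a) If $\kappa<\tau\le1-\kappa$, there is an MDP satisfying Assumption 1, independent of $T$ and $\delta$, on which with probability at least $1-\delta$*

$$
\operatorname{Reg}_\tau(T)\ge\frac{H-1}2\Big(T-1-\frac{\ell}{4(1-\tau)^2}\Big).\tag{3}
$$

*(b) If $\tau\le\kappa$ or $\tau>1-\kappa$, then on every MDP satisfying Assumption 1,*

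$$
\mathbb E\operatorname{Reg}_\tau(T)\le\frac{SAH^3\ell\,(2+\log T)}{\kappa^2}+H+\delta HT .
$$

*(c) If $\tau=\kappa$ and the planner optimizes over $\mathcal C^t_\delta$ alone, the conclusion of (a) holds.*

Take the smallest admissible $\ell$. Part (a) then contradicts Theorem 1 of Alipour-Vaezi et al. (2025) for every $\delta<1/3$ and all large $T$. Part (c) proves their conjecture. Indeed, at $\tau=\kappa$ and $\delta=1/T$, removing $\mathcal C_\kappa$ changes the regret from $\mathcal O(\log^2T)$ to linear.

## 5 Discussion and Conclusion

### 5.1 Computational Aspects

UCB–QRL optimizes jointly over policies and over $\mathcal C_\kappa$, a set defined by constraints for every policy. Optimal regret requires no such step. Algorithm 1 stores $SAH$ numbers and uses $\mathcal O(AH)$ operations per episode. Algorithm 2 stores one path for each stage and state, and only compares path rewards.

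### 5.2 Comparison with the Prior Work

The proof of (1) relies on a lemma titled "Quantile sensitivity under a jump margin". It asserts that $|Q_\tau(\nu)-Q_\tau(\mu)|\le(2/\kappa)W_1(\mu,\nu)$ when $\mu$ has an atom of mass $\kappa$ at its $\tau$-quantile.

For a counterexample, take $\tau=\kappa=\frac12$, $\mu=\mathrm{Bernoulli}(\frac12)$ and $\nu=\mathrm{Bernoulli}(\frac12+\xi)$. The medians differ by $1$, while $W_1(\mu,\nu)=\xi$. The lemma's proof shows that the jump extends at least $\kappa/2$ on one side of $\tau$. This need not be the side toward which the quantile moves. By Theorem 1(ii), no change of algorithm or analysis can restore (1).

The $\sqrt T$ lower bound of Alipour-Vaezi, Zhong and Khodadadian (2026) is stated in terms of the plateau length, so it does not determine the rate for a given margin. Theorem 1 shows that in the outer ranges the margin removes the $\sqrt T$ barrier altogether.

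Part (i) is also a result about worst-path RL. Compared with Du et al. (2023), it replaces the smallest transition and visitation probabilities by the probability of the worst return. In that parameter it has the optimal leading constant.

### 5.3 Assumption Discussion

Our lower bounds use MDPs that satisfy Assumption 1 in full. The upper bounds in Theorem 1 need only that, under each policy, the smallest (respectively largest) return from $\bar s$ has probability at least $\kappa$.

Theorem 1 is unchanged if $\Pi$ is enlarged to all deterministic history-dependent policies, both in the assumption and in the regret. Such a policy still selects a single option in Lemma 4. Moreover, Markov policies attain the optimal worst-path and best-path values.

Knowledge of $\kappa$ matters differently in the two tails. Algorithm 1 does not use it. For high quantiles, adapting to it is impossible. By (7) below, a learner with worst-case regret $T^{o(1)}$ at margin $\kappa$ pays at least $(1-\eta-o(1))M\lambda^{-1}\log T$ on a deterministic MDP, whose margin is $1$.

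Two questions remain.

1. *The transition window for high quantiles.* Together with $\mathfrak R_T\le HT$, part (iii) is tight up to universal constants unless $M/(\lambda H)<T<M/\lambda$. In that window our bounds differ by a factor of at most $\mathcal O(\log H)$.
2. *Stationary models.* Our hard instances use stage-dependent kernels. We have not determined the optimal dependence on $H$ for stationary ones.

## 6 Appendix

Throughout, $\mathbb E_t$ denotes expectation conditional on the past and on the choice of $\pi^t$.

### 6.1 Proof of Theorem 1

The bound $\mathfrak R_T\le HT$ is immediate.

**Upper bound in (i).** Let $G_t$ be the return in episode $t$ of Algorithm 1. Put $\Delta_t=V^\star-V^{\pi^t}$ and $X_t=(V^\star-G_t)^+$.

The value $V^{\pi^t}$ is an atom of the return, so $X_t=\Delta_t$ with conditional probability at least $\kappa$. Hence $\kappa\Delta_t\le\mathbb E_tX_t$. Lemma 2 gives $\sum_tX_t\le M$, so $\mathbb E\operatorname{Reg}_\tau(T)\le M/\kappa$.

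Since $1-e^{-x}\ge x/2$ on $[0,1]$, we also have

$$
\mathbb E_te^{-X_t/H}\le1-\kappa\big(1-e^{-\Delta_t/H}\big)\le e^{-\kappa\Delta_t/(2H)}.
$$

Thus $\mathbb E\exp\big(\sum_t(\kappa\Delta_t/2-X_t)/H\big)\le1$. Markov's inequality and Lemma 2 give the high-probability bound.

**Upper bound in (iii).** We may suppose that both sweeps run to completion, since stopping early only removes nonnegative terms from the regret.

A sweep plays at most $1+(A-1)(1+S(H-1))\le2M/H$ batches of episodes. The first sweep therefore costs at most $2Mm_0$. Let $L_0$ be the value of $L$ when it ends. By Lemma 3,

$$
\mathbb E[V^\star-L_0]\le H(H+1)e^{-\lambda m_0}\le\tfrac12 .
$$

Consider a policy $\pi[\gamma_s,a]$ played in phase $h\ge0$ of the second sweep. It follows $\gamma_s$ with positive probability, so by Lemma 1 its value is at least $w(\gamma_s)+r_h(s,a)$. By (2), its regret per episode is at most $V^\star-L_0+H-1-h$. Phase $0$ has only one state. The expected cost of the second sweep is therefore at most

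$$
m_1\Big[H+S(A-1)\sum_{h=0}^{H-1}\big(H-h-\tfrac12\big)-(S-1)(A-1)\big(H-\tfrac12\big)\Big]\le m_1M,
$$

because the middle term in the brackets equals $M$.

If $L=V^\star$ after the second sweep, the final policy is optimal by Lemma 1. By Lemma 3, the last step thus costs at most $HT(H+1)e^{-\lambda m_1}\le M/\lambda$ in expectation. Adding the three costs gives

$$
\mathbb E\operatorname{Reg}_\tau(T)\le\frac M\lambda\Big[\log\Big(1+\frac{\lambda HT}M\Big)+\log(H+1)+2\log(2H(H+1))+1+3\lambda\Big].
$$

The stated bound follows from $H+1\le2H$ and $\lambda\le\log2$.

**Setup for the lower bounds.** We use the MDPs of Lemma 4. In $P^0$, every arm has success probability $p$. In $P^i$, arm $i$ has success probability $p'$ and the other arms are unchanged.

| Part | $p$ | $p'$ | $\varepsilon$ | $D$ |
|---|---|---|---|---|
| (i) | $1-\kappa$ | $1$ | $1$ or $\lceil H/4\rceil$ | $H-2-\varepsilon$ |
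| (ii) | $1-\tau$ | $1-\tau+\xi$, with $0<\xi\le\tau-\kappa$ | $H-1$ | $d$ |
| (iii) | $0$ | $\kappa$ | $1$ or $\lceil H/4\rceil$ | $H-2-\varepsilon$ |

These choices are admissible because $d+2\le\log_AS+4\le H/4$. In each row $1-p\ge\tau>1-p'$. An unchanged arm $j$ therefore has value $h_j+1$, and the changed arm has value $H$.

Fix a learner. Let $N_i$ count the episodes in which it selects arm $i$, and write $\mathbb E^0,\mathbb E^i$ for expectations under $P^0,P^i$. Let $R_0$ be its expected regret on $P^0$, and let $R\ge R_0$ be its largest expected regret over the family. We couple the runs on $P^0$ and $P^i$ by sharing the learner's randomness and the successive outcomes of every arm other than $i$.

In parts (i) and (iii), the fallback is optimal in $P^0$, and arm $i$ costs $c_i=H-1-\varepsilon-h_i\ge1$. In $P^i$, every choice other than arm $i$ costs at least $\varepsilon$. Hence

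$$
R_0=\sum_ic_i\,\mathbb E^0N_i,\qquad R\ge\varepsilon\,\mathbb E^i[T-N_i]\quad\text{for every }i.\tag{4}
$$

Put $C_\varepsilon=\sum_ic_i$. Counting the arms at stages $d,\dots,D$ gives

$$
C_\varepsilon\ge\tfrac12(S-3)(A-1)(H-1-\varepsilon-d)^2 .
$$

Since $S\ge6$ and $d+2\le\log_AS+4\le H/4$, it follows that

$$
C_1\ge(1-\eta)M,\qquad C_{\lceil H/4\rceil}\ge M/8.\tag{5}
$$

**Lower bound in (i).** Let $J$ be the index of the first failure in the outcome sequence of arm $i$ in $P^0$. It is geometric with parameter $\kappa$ and is independent of the run on $P^i$.

The two runs make the same choices up to and including the $J$-th selection of arm $i$. So the count $N_i$ in $P^0$ is at least the minimum of $J$ and the count in $P^i$. For integers $0\le n\le T$,

$$
\mathbb E\min\{J,n\}=\sum_{j=0}^{n-1}(1-\kappa)^j\ge\frac nT\cdot\frac{1-(1-\kappa)^T}\kappa\ge\frac n{1+\kappa T}.
$$

The first inequality holds because the summands decrease. The second uses $(1-\kappa)^T\le1/(1+\kappa T)$.

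With (4), this gives $\mathbb E^0N_i\ge(T-R/\varepsilon)/(1+\kappa T)$. Multiplying by $c_i$, summing over $i$ and rearranging yields

$$
R\ge\Big(\frac\kappa{C_\varepsilon}+\frac1{C_\varepsilon T}+\frac1{\varepsilon T}\Big)^{-1}.\tag{6}
$$

For $\varepsilon=1$, the right side tends to $C_1/\kappa\ge(1-\eta)M/\kappa$ as $T\to\infty$. For $\varepsilon=\lceil H/4\rceil$, it is at least $(8\kappa/M+5/(HT))^{-1}$, by (5) and $M\ge8H$. This is at least $\frac1{13}\min\{HT,M/\kappa\}$.

**Lower bound in (ii).** There are $A(S-3)\ge S$ arms at stage $d$, so one of them satisfies $\mathbb E^0N_i\le T/S$.

Couple the outcomes of that arm in $P^0$ and $P^i$ so that each differs with probability $\xi$. The runs then differ with probability at most $\xi T$, and so $\mathbb E^iN_i\le T/S+\xi T^2$. In $P^i$ every other choice has value at most $d+1$. Therefore

$$
R\ge(H-d-1)\big(T-T/S-\xi T^2\big).
$$

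Assumption 1 holds for all small $\xi>0$. Letting $\xi\downarrow0$ gives

$$
\mathfrak R_T\ge\Big(1-\frac1S-\frac{d+1}H\Big)HT\ge\max\{\tfrac12,1-\eta\}HT .
$$

**Lower bound in (iii).** Choose the arm $i$ that minimizes $\nu=\mathbb E^0N_i$. Then $\nu\le T/2$, and $\nu\le R_0/C_\varepsilon$ by (4).

Condition on the run on $P^0$. With probability $e^{-\lambda N_i}$, the first $N_i$ outcomes of arm $i$ in $P^i$ are all failures, and then the runs coincide. The function $x\mapsto(T-x)e^{-\lambda x}$ is convex on $[0,T]$. So (4) and Jensen's inequality give

$$
R\ge\varepsilon\,\mathbb E^0\big[(T-N_i)e^{-\lambda N_i}\big]\ge\varepsilon(T-\nu)e^{-\lambda\nu}\ge\frac{\varepsilon T}2e^{-\lambda R_0/C_\varepsilon}.\tag{7}
$$

For $\varepsilon=1$, this implies $R\ge(C_1/\lambda)\log(T/(2R))$. Hence $R\ge(C_1/\lambda)(\log T-\mathcal O(\log\log T))$ uniformly over learners. With (5), this proves the asymptotic claim.

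For $\varepsilon=\lceil H/4\rceil$, put $u=8\lambda R/M$. By (5) and (7), $ue^u\ge\lambda HT/M$. Since $e^{2u}\ge1+ue^u$, we obtain $u\ge\frac12\log(1+\lambda HT/M)$, which is the remaining claim. ∎

### 6.2 Proof of Theorem 2

Let $\mathcal E$ be the event of Lemma 5, which has probability at least $1-\delta$.

**Parts (a) and (c).** Take three states $g,f,b$, and let any further states be copies of $b$. All rewards at stage $0$ are zero. From stage $1$ on, every state is absorbing, and $g,f,b$ pay $1,\frac12,0$ respectively.

At stage $0$, action $1$ leads to $f$. Every other action leads to $b$ with probability $\tau$ and to $g$ otherwise. Assumption 1 holds whenever $\kappa\le\tau\le1-\kappa$. Action $1$ has value $(H-1)/2$, and every other action has value $0$.

Fix $t\ge1$ and suppose that $\mathcal E$ holds. Move mass $\xi>0$ from $b$ to $g$ in $P^\star_0(\cdot\mid\bar s,2)$. For small $\xi$ the new kernel lies in $\mathcal C^t_\delta$, because the inequalities in $\mathcal E$ are strict. If $\tau>\kappa$, it also lies in $\mathcal C_\kappa$. It is therefore available to the planner in both (a) and (c).

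This kernel gives action $2$ the value $H-1$, which is the largest possible. Hence $V^{\pi^t,P^t}=H-1$.

Suppose that $\pi^t$ begins with action $1$. A return of $H-1$ requires being in $g$ at stage $1$, so $P^t_0(g\mid\bar s,1)>1-\tau$. If action $1$ has already been played $N\ge1$ times at stage $0$, its empirical kernel is the point mass at $f$. Membership in $\mathcal C^t_\delta$ then forces $2(1-\tau)<\sqrt{\ell/N}$.

At most $1+\ell/(4(1-\tau)^2)$ episodes therefore begin with action $1$. Each of the others costs $(H-1)/2$, which proves (3).

**Part (b).** Call episode $t\ge1$ *informative* if $P^\star\in\mathcal C^t_\delta$ and $V^{\pi^t}<V^\star$. This is determined before the episode is played. In an informative episode, $V^{\pi^t,P^t}\ge V^\star>V^{\pi^t}$.

Both $P^t$ and $P^\star$ lie in $\mathcal C_\kappa$. By Lemma 1, the two return laws of $\pi^t$ have different minima or different maxima. One of them thus has an atom that the other lacks, so their total variation distance is at least $\kappa$. Coupling the two trajectories one step at a time gives

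$$
\kappa\le\mathbb E_t\sum_h\tfrac12\big\|(P^t_h-P^\star_h)(\cdot\mid S_h,A_h)\big\|_1\le\mathbb E_t\sum_h\sqrt{\frac\ell{\max\{1,N^t_h(S_h,A_h)\}}}.
$$

Put $Z_t=\sum_h1/\max\{1,N^t_h(S_h,A_h)\}$, evaluated along episode $t$. By the Cauchy–Schwarz inequality, $\kappa^2\le H\ell\,\mathbb E_tZ_t$ in every informative episode.

Each triple $(h,s,a)$ contributes at most $2+\log T$ to $\sum_tZ_t$. The expected number of informative episodes is therefore at most $SAH^2\ell(2+\log T)/\kappa^2$, and each costs at most $H$. Episode $0$ and the failure of $\mathcal E$ add at most $H+\delta HT$. ∎

### 6.3 Technical Lemmas

**Lemma 1 (Extreme quantiles).** *Let Assumption 1 hold and let $\pi\in\Pi$. If $\tau\le\kappa$, then $V^\pi$ is the smallest possible return of $\pi$. If $\tau>1-\kappa$, it is the largest.*

*Proof.* The first reward is deterministic, so every atom of $G$ has mass at least $\kappa$. The distribution function of $G$ is thus at least $\kappa$ at the smallest atom, and at most $1-\kappa$ strictly below the largest. ∎

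**Lemma 2 (Total shortfall).** *Let Assumption 1 hold with $\tau\le\kappa$. Almost surely, Algorithm 1 satisfies $\sum_t(V^\star-G_t)^+\le M$.*

*Proof.* Fix an optimal policy $\pi^\star$. At all times, $U_h(s,a)$ is at least the smallest return that can be collected from $(h,s,a)$ when $\pi^\star$ is followed afterward. This holds initially. Each update preserves it, because $S_{h+1}$ is a possible successor and $U_{h+1}(s')\ge U_{h+1}(s',\pi^\star_{h+1}(s'))$. By Lemma 1, we always have $U_0(\bar s)\ge V^\star$.

Define

$$
\Phi=U_0(\bar s)+\sum_{h=0}^{H-1}\sum_s\Big(\sum_aU_h(s,a)-U_h(s)\Big).
$$

The expression in parentheses equals $\min_{a'}\sum_{a\ne a'}U_h(s,a)$. Entries of $U$ never increase, so $\Phi$ never increases. Each $U_h(s,a)$ stays at least $r_h(s,a)$, so it falls by at most $H-1-h$ in total. The total decrease of $\Phi$ is therefore at most

$$
H-1+S(A-1)\frac{H(H-1)}2\le M .
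$$

Consider one episode. Let $u_h$ be the value of $U_h(S_h)$ before the updates. Let $\alpha_h$ and $\beta_h$ be the decreases of $U_h(S_h,A_h)$ and $U_h(S_h)$, and set $u_H=\beta_H=0$.

Greediness means that $U_h(S_h,A_h)=u_h$ before the updates. The backward order then gives

$$
u_h-\alpha_h\le r_h(S_h,A_h)+u_{h+1}-\beta_{h+1}.
$$

So in this episode $\Phi$ decreases by

$$
\beta_0+\sum_h(\alpha_h-\beta_h)=\sum_h(\alpha_h-\beta_{h+1})\ge u_0-G_t\ge V^\star-G_t .
$$

The decrease is also nonnegative. Summing over episodes proves the lemma. ∎

**Lemma 3 (Success of a sweep).** *Let Assumption 1 hold with $\tau>1-\kappa$. Whatever the earlier history, $L=V^\star$ at the end of Sweep$(m)$ with probability at least $1-(H+1)e^{-\lambda m}$.*

*Proof.* A path visits each stage once, so some policy in $\Pi$ follows it with positive probability. By Lemma 1, $V^\star$ is the largest reward of a path of length $H$.

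Let $B_h(s)$ be the largest reward of a possible continuation from $(h,s)$, with $B_H\equiv0$. We use three terms.

- An action is *best* at $(h,s)$ if some continuation beginning with it earns $B_h(s)$.
- A path $\gamma$ ending at $(h,s)$ is *tight* if $w(\gamma)+B_h(s)=V^\star$. No path to $(h,s)$ has larger reward than a tight one.
- A tight path is *critical* if it has length $H$, or if action $1$ is not best at its endpoint.

*Claim.* Let $\gamma$ be a critical path of length $h<H$, and let $a$ be best at its endpoint. With probability at least $\kappa$, an episode of $\pi[\gamma,a]$ has a critical initial segment of length greater than $h$. The same holds, with $h=-1$, for the policy that always plays action $1$.

Call the policy in question $\pi$. Define $\pi'\in\Pi$ to agree with $\pi$ at all stages up to $h$. At later stages $\pi'$ plays a best action, and chooses action $1$ whenever it is best.

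With positive probability, $\pi'$ follows $\gamma$ and then a best continuation. (For $h=-1$, it follows a best continuation from $\bar s$.) So $V^\star$ is an atom of its return, and Assumption 1 gives this atom mass at least $\kappa$.

Along a trajectory of $\pi'$, let $j>h$ be the first stage at which action $1$ is not best, with $j=H$ if there is none. The two policies take the same actions before stage $j$. We can therefore couple them to share their initial segment of length $j$. When $\pi'$ returns $V^\star$, this segment is tight, and hence critical. This proves the claim. The segment need not extend $\gamma$, which is why the probability of $\gamma$ plays no role.

Now suppose that a critical path to $(h,s)$, with $h<H$, has been observed when phase $h$ starts. Then $\gamma_s$ is also critical. Any best action $a$ at $(h,s)$ differs from $1$. It passes test (2), because

$$
w(\gamma_s)+r_h(s,a)+H-1-h\ge V^\star\ge L .
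$$

By the claim, phase $h$ fails to observe a longer critical path with conditional probability at most $(1-\kappa)^m=e^{-\lambda m}$. Likewise, phase $-1$ fails to observe a critical path with probability at most $e^{-\lambda m}$.

If none of these $H+1$ failures occurs, the sweep finds critical paths of increasing length until it finds one of length $H$. That path has reward $V^\star$. ∎

**Lemma 4 (Hard family).** *Let $S\ge6$ and $d=1+\lceil\log_A(S-3)\rceil$. Let $\varepsilon$ and $D$ be integers with $1\le\varepsilon\le H-1$ and $d\le D\le H-2$. There are a reward function and a set of arms $i$, with stages $h_i\le D$, that have the following property. For any success probabilities $p_i\in\{0,1\}\cup[\kappa,1-\kappa]$, there is a kernel satisfying Assumption 1 such that:*

1. *Each policy selects either the fallback or one arm, in a way that does not depend on $(p_i)$.*
2. *The fallback returns $H-\varepsilon$. Arm $i$ returns $H$ with probability $p_i$, and $h_i+1$ otherwise. The trajectory is determined by the policy and this outcome.*
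3. *Each of the stages $d,\dots,D$ has at least $(S-3)(A-1)$ arms, and stage $D$ has $(S-3)A$.*

*Proof.* Use three absorbing states $g,b,f$ with rewards $1$, $0$ and $1-\varepsilon/(H-1)$. The other $S-3$ states, including $\bar s$, pay $1$.

At each stage $h\in\{1,\dots,D\}$, declare $n_h=\min\{A^{h-1},S-3\}$ of these other states *active*. At stage $0$ only $\bar s$ is active. From $\bar s$ at stage $0$, action $1$ leads to $f$ and is the fallback. The other actions lead to the single active state of stage $1$.

For $1\le h<D$, choose $n_{h+1}$ of the $An_h$ active state–action pairs. Send them deterministically and bijectively to the active states of stage $h+1$. The remaining active pairs at these stages are arms, as are all active pairs at stage $D$. Arm $i$ moves to $g$ with probability $p_i$, and to $b$ otherwise. All unspecified transitions lead to $b$.

Properties 1 and 2 follow from the construction. Property 3 holds because $n_h=S-3$ for $h\ge d$.

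From any $(h,s,a)$ and under any policy, the remaining return depends on the outcome of at most one arm. Its atoms therefore have mass $1$, or masses $p_i$ and $1-p_i$ with $p_i\in[\kappa,1-\kappa]$. This is Assumption 1. ∎

**Lemma 5 (Confidence event).** *With probability at least $1-\delta$, the kernel $P^\star$ satisfies every inequality defining $\mathcal C^t_\delta$ strictly, for all $t<T$.*

*Proof.* Let $\widehat p$ be the empirical distribution of $n$ independent samples from a law $p$ on $S$ points. Weissman et al. (2003) show that

$$
\mathbb P(\|\widehat p-p\|_1\ge x)\le(2^S-2)e^{-nx^2/2}.
$$

Generate the successive transitions from each $(h,s,a)$ in advance as an i.i.d. sequence. Apply the inequality to its first $n$ terms with $x=\sqrt{\ell/n}$. A union bound over all triples and all $1\le n\le T$ gives a failure probability of at most $SATH(2^S-2)e^{-\ell/2}\le\delta$.

For an unvisited triple, UCB–QRL sets the empirical kernel to the zero vector. Its distance from $P^\star_h(\cdot\mid s,a)$ is $1<\sqrt\ell$. ∎
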